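# Growing shearlet trees from their roots

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shearlet approximations of cartoon images can be supported on trees, but these trees are found by inspecting far more coefficients than they contain. We ask whether a tree can instead be grown from its roots, reading only the coefficients of its own nodes. We show that it can, for a band-limited shearlet Parseval frame and $C^2$ cartoons whose edges satisfy a uniform two-sided disc condition. The jump across the edge may vanish. With $n$ nodes the $L_p$ error is $O(n^{-\min(1,2/p)})$ for $1\le p<\infty$, $p\ne2$, which is the best possible order for grown trees. For $p=2$ it is $O(n^{-1}\log^{3/2}n)$. As an application we obtain a code that transmits no indices and attains the exact order of the Kolmogorov entropy in every $L_p$, $1\le p<\infty$. For $p=2$ its decoder has to search for a cartoon consistent with the bits.

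**Contents**

1. Introduction
2. Preliminaries
3. The Optimality Result
4. Applications in Image Coding

## 1 Introduction

A cartoon image is a bivariate function that is $C^2$ away from a $C^2$ curve. Candès and Donoho [2] proved that its $n$ largest curvelet coefficients give an $L_2$ error $O(n^{-1}\log^{3/2}n)$. Guo and Labate [8] proved the same for shearlets, and Kutyniok and Lim [12, Corollary 4.4] lower the factor to $\log n$ for compactly supported systems. Grohs [7] put a tree structure on the shearlet indices and obtained the rate $n^{-1+\varepsilon}$ for approximation on trees. Following the wavelet theory of Cohen, Dahmen, Daubechies and DeVore [5], he deduced a code with $n$ bits and distortion $n^{-1+\varepsilon}$.

In all these results the large coefficients are assumed to be known. The tree of [7] is built from its leaves, by thresholding and then adding ancestors. About $n^4$ shearlets of the relevant scales lie over the unit square, and about $n$ of them are kept. We ask whether the tree can be built in the opposite direction, without ever looking outside it.

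For the Besov balls of [5] this is impossible. A procedure that reads $n$ wavelet coefficients of the zero function overlooks some wavelet with support of measure $\gtrsim1/n$. It cannot distinguish multiples of this wavelet from zero, so it does no better than linear truncation. Cartoons also contain features that are hard to see: the jump may be tiny, may change sign, or may be only a crease.

Our main result, Theorem 3, is that for cartoons the tree can be grown. An edge is either visible at the current scale, or so weak that it can be neglected at all finer scales. The resulting procedure has three further properties.

- In $L_p$, $p\neq2$, it attains the optimal rate with no logarithmic loss. We know of no earlier result of this kind for shearlets, even with all coefficients available.
- Its quantized coefficients determine the tree, occupy $O(n)$ bits, and determine the cartoon up to $O(1/n)$ in $L_2$ (Theorem 13). With a nonlinear decoder, this removes the $\varepsilon$ from the coding theorem of [7].
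- Adaptivity is necessary. A fixed set of $n$ coefficients, known to polynomial precision, cannot give an $L_2$ exponent better than $2/3$ (Proposition 12).

For the shearlet sum itself in $L_2$ we obtain only the logarithmic factor of [2, 8], and we do not claim that it is sharp. We count coefficients and bits, not arithmetic operations.

The idea of predicting fine wavelet coefficients from coarse ones underlies zerotree coding [14], backward-adaptive coding [13], and the acquisition scheme of Averbuch, Dekel and Deutsch [1], which is the closest in spirit to ours. Soni and Haupt [15] analyse top-down sensing when the nonzero coefficients are assumed to form a tree. Adaptive point sampling of edges is studied in [3], and predictive coding with an edge dictionary in [4]. The benefit of consistent decoding of frame coefficients is known from [6]. What we add is a worst-case guarantee for a fixed frame, with no lower bound on the jump.

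### 1.1 Outline

Section 2 fixes the image class, the frame and the tree. Section 3 constructs the procedure and proves its optimality. Section 4 treats coding.

### 1.2 Notation

We write $A\lesssim B$ if $A\le CB$, and $A\sim B$ if also $B\lesssim A$. Constants may depend on the frame, the class parameter $\nu$, the exponent $p$ and a decay order $N$. Estimates containing $N$ hold for every $N$. The angle between the lines spanned by unit vectors $e,e'$ is $\angle(e,e')\in[0,\pi/2]$. We often use
$$|e\cdot y|\le|e'\cdot y|+\angle(e,e')|y|.$$
Norms are taken over $\mathbb R^2$, and $Q=[0,1]^2$.

## 2 Preliminaries

### 2.1 Cartoon Images

Fix $\nu\ge100$. The class $\mathcal F$ consists of the real functions
$$f=f_0+f_1\chi_B,\qquad \operatorname{supp}f_i\subset Q,\quad \|f_i\|_{C^2}\le1 .$$
Here $B\subset Q$ is a nonempty domain with $C^2$ boundary $\Gamma$, and every point of $\Gamma$ is touched by a disc of radius $1/\nu$ inside $B$ and by one outside $B$. After adjusting $\nu$, this includes the star-shaped cartoons of [7] whose radius function is bounded below by a fixed positive number.

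Let $e_z$ be the inner normal at $z\in\Gamma$. The disc condition bounds the curvature and length of $\Gamma$ and gives
$$\angle(e_z,e_{z'})\lesssim|z-z'|,\qquad |e_z\cdot(z-z')|\lesssim|z-z'|^2. \tag{1}$$
For $r\lesssim1$, the part of $\Gamma$ in a disc of radius $r$ is covered by $O(1)$ arcs of length $O(r)$, and the $r$-neighbourhood of $\Gamma$ has area $O(r)$.

### 2.2 Shearlets

We use the index set $\Lambda=\bigcup_{j\ge-1}\Lambda_j$ of [7]. The roots are $\Lambda_{-1}=\mathbb Z^2$, and for $j\ge0$
$$\Lambda_j=\{(j,l,k,d):-2^j\le l<2^j,\ k\in\mathbb Z^2,\ d=0,1\}.$$
For $d=0$ put
$$M_\lambda=\begin{pmatrix}4^j&l2^j\\0&2^j\end{pmatrix},\qquad x_\lambda=M_\lambda^{-1}k,\qquad e_\lambda=\frac{(1,l2^{-j})}{|(1,l2^{-j})|}.$$
For $d=1$ interchange the coordinates.

We work with a real Parseval frame consisting of $\sigma_k=\varphi(\cdot-k)$, where $\hat\varphi\in C_c^\infty$, and
$$\sigma_\lambda=2^{3j/2}\psi^{j,l,d}(M_\lambda\cdot-k).$$
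We assume the following.

**(F1)** The functions $\hat\psi^{j,l,d}$ are bounded in $C^\infty$ and supported in $\{\frac1{16}\le|\eta_{1+d}|\le\frac12,\ |\eta_{2-d}|\le1\}$.

**(F2)** For $j\ge1$, only elements of scale $j$ have spectrum meeting the annulus $0.21\le4^{-j}|\xi|\le0.24$.

The construction of [8] gives such a frame after a normalization. Take $\hat\psi^{(0)}(\eta)=w(\eta_1)v(\eta_2/\eta_1)$, and define $\psi^{(1)}$ symmetrically. Here $w$ is smooth, even and positive exactly on $\frac1{16}<|t|<\frac12$, and $v$ is smooth and positive exactly on $(-\frac14,\frac54)$. Let $\hat\varphi$ be even and positive exactly on $(-\frac12,\frac12)^2$. The integer translates of each generator's spectrum are essentially disjoint, so the frame operator is a Fourier multiplier comparable to $1$. Dividing by its square root gives a Parseval frame with (F1) and (F2).

The parent of $\lambda=(j,l,k,d)$, $j\ge1$, is the index $\lambda'=(j-1,\lfloor l/2\rfloor,k',d)$ for which $M_{\lambda'}(x_\lambda-x_{\lambda'})\in[0,1)^2$. The parent of $\lambda\in\Lambda_0$ is $x_\lambda\in\mathbb Z^2$. This is the relation of [7, Definition 2], with the shear exponent $l-2l'\in\{0,1\}$ used in the proof of Lemma 21 there. A *tree* is a subset of $\Lambda$ closed under taking parents.

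It is convenient to normalize in $L_\infty$:
$$\psi_\lambda=2^{-3j/2}\sigma_\lambda,\qquad b_\lambda=2^{3j/2}\langle f,\sigma_\lambda\rangle,\qquad f=\sum_\lambda b_\lambda\psi_\lambda .$$
In this normalization and in size estimates, roots count as scale $0$ with $M_\lambda=I$. Put $R_\lambda(x)=1+|M_\lambda(x-x_\lambda)|$. Then $|\psi_\lambda|\lesssim R_\lambda^{-N}$, and for $j\ge0$
$$R_\lambda(x)\sim1+4^j|e_\lambda\cdot(x-x_\lambda)|+2^j|x-x_\lambda|. \tag{2}$$
For $f\in\mathcal F$ it follows that
$$|b_\lambda|\lesssim(1+2^j\operatorname{dist}(x_\lambda,Q))^{-N}. \tag{3}$$

The spectrum of $\psi_\lambda$ lies in a wedge $|\xi|\sim4^j$, $\angle(\xi/|\xi|,e_\lambda)\lesssim2^{-j}$. For $t\ge1$ and any $e$, there are $O(\min(t,2^j))$ pairs $(l,d)$ with $2^j\angle(e_\lambda,e)\le t$. For each pair there are $O(t^2)$ indices with $R_\lambda(x)\le t$. In particular,
$$\Big\|\sum_{\Lambda_j}\delta_\lambda\psi_\lambda\Big\|_\infty\lesssim2^j\sup|\delta_\lambda|,\qquad\Big\|\sum_{\Lambda_j}\delta_\lambda\psi_\lambda\Big\|_2^2\le8^{-j}\sum\delta_\lambda^2. \tag{4}$$

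**Definition 1.** A *growth procedure* with $n$ nodes deterministically selects at most $n$ indices, one at a time. Each is a root or a child of an index already selected. After selecting $\lambda$ the procedure learns $\langle f,\sigma_\lambda\rangle$, and it has no other access to $f$. Its output is a linear combination of the selected shearlets. We write $g_n(\mathcal F)_p$ for the infimum, over all such procedures, of the worst $L_p$ error on $\mathcal F$.

## 3 The Optimality Result

The question of this paper is the following.

> *How fast does $g_n(\mathcal F)_p$ tend to zero?*

When the tree may be chosen with full knowledge of $f$, the known result is this.

**Theorem 2** ([7]). *For every $\varepsilon>0$, each star-shaped cartoon is within $O(n^{-1+\varepsilon})$ in $L_2$ of a shearlet sum supported on a tree with $n$ nodes.*

We will not use it. We prove:

**Theorem 3.** *Assume (F1) and (F2). For $1\le p<\infty$, $p\ne2$, and $n\ge2$,*
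$$g_n(\mathcal F)_p\sim n^{-\min(1,2/p)},\qquad n^{-1}\lesssim g_n(\mathcal F)_2\lesssim n^{-1}(\log n)^{3/2}.$$
*All the upper bounds are attained by one family of procedures, whose rules involve neither $p$ nor $\nu$.*

### 3.1 Coefficient Estimates

Fix $f\in\mathcal F$. For $\lambda\in\Lambda_j$, $j\ge0$, and $z\in\Gamma$ define
$$\ell_\lambda(z)=1+2^j\angle(e_\lambda,e_z),\qquad\rho_\lambda(z)=\ell_\lambda(z)R_\lambda(z)^6,\qquad\rho(\lambda)=\min_{z\in\Gamma}\rho_\lambda(z).$$
The strength of the edge at $z$ is measured by
$$h_j(z)=|f_1(z)|+4^{-j}|\nabla f_1(z)|.$$
For $L\ge1$ we use the boxes
$$\mathcal B_j(x,e,L)=\{\lambda\in\Lambda_j:\ 2^j\angle(e_\lambda,e)\le L,\ \ 4^j|e\cdot(x_\lambda-x)|\le L,\ \ 2^j|x_\lambda-x|\le L^{1/6}\}$$
and the tubes $\mathcal U_j(L)=\bigcup_{z\in\Gamma}\mathcal B_j(z,e_z,L)$.

**Lemma 4.** *The smallest tree containing $\mathcal U_j(L)$ has $O(2^jL^2)$ nodes. For $t\ge1$ and $x\in\mathbb R^2$,*
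$$|\{\lambda\in\Lambda_j:\rho(\lambda)\le t\}|\lesssim2^jt^2,\qquad\sum_{\lambda\in\Lambda_j,\ \rho(\lambda)\le t}R_\lambda(x)^{-4}\lesssim t. \tag{5}$$

*Proof.* Let $R=L^{1/6}$. A box contains $O(\min(L,2^j))$ directions $(l,d)$. For each of them, the cells $x_\lambda+M_\lambda^{-1}[0,1)^2$ are disjoint, have area $8^{-j}$, and lie in a rectangle with sides $O(L4^{-j})$ and $O(R2^{-j})$. So a box has $O(\min(L,2^j)LR)$ elements.

By (1), if $z,z'\in\Gamma$ and $|z-z'|\le R2^{-j}$, then $\mathcal B_j(z,e_z,L)\subset\mathcal B_j(z',e_{z'},CL)$. Hence $O(1+2^j/R)$ boxes cover the tube, and $|\mathcal U_j(L)|\lesssim2^jL^2$.

Let $\lambda'$, of scale $i\ge0$, be an ancestor of $\lambda$. Then $\angle(e_\lambda,e_{\lambda'})\le2^{-i}$. The step from scale $s\ge i$ to scale $s+1$ moves the centre by $O(2^{-s})$, and by $O(2^{-i-s})$ in the direction $e_{\lambda'}$. Summing gives $R_{\lambda'}(x_\lambda)\lesssim1$. Thus $\lambda\in\mathcal B_j(z,e_z,L)$ implies $\lambda'\in\mathcal B_i(z,e_z,CL)$. Summing $2^iL^2$ over $i\le j$ bounds the tree.

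By (2), $\rho(\lambda)\le t$ implies $\lambda\in\mathcal U_j(Ct)$, which proves the first part of (5). For the second, let $z_0\in\Gamma$ be nearest to $x$. If $\rho_\lambda(z)\le t$ and $R_\lambda(x)\le u$, then $|z-z_0|\le2|z-x|\lesssim2^{-j}(t+u)$, so $\ell_\lambda(z_0)\lesssim t+u$. There are $O((t+u)u^2)$ such indices. Sum over dyadic $u$. ∎

The cubic decay in the next lemma is the familiar one from [2, 8, 11]. We also need the dependence on $h_j$.

**Lemma 5.** *For $j\ge0$ we can write $b_\lambda=b^s_\lambda+b^e_\lambda$, where*
$$|b^s_\lambda|\lesssim16^{-j}(1+2^j\operatorname{dist}(x_\lambda,Q))^{-N},\qquad\Big(8^{-j}\sum_{\Lambda_j}|b^s_\lambda|^2\Big)^{1/2}\lesssim16^{-j}, \tag{6}$$
$$|b^e_\lambda|\lesssim\sup_{z\in\Gamma}\min\{\rho_\lambda(z)^{-3},\ h_j(z)\rho_\lambda(z)^{-1}\}. \tag{7}$$

*Proof.* Let $d=0$ and $y=M_\lambda(x-x_\lambda)$. By (F1), $\psi^{j,l,0}=\partial_1^4\Psi$, with $\Psi$ again satisfying (F1). Integrate twice by parts in $x_1$, over $\mathbb R^2$ for $f_0$ and over $B$ for $f_1$. The area terms give
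$$b^s_\lambda=2^{-j}\int(\partial_1^2f_0+\chi_B\partial_1^2f_1)(x)\,(\partial_1^2\Psi)(y)\,dx .$$
The first factor is bounded and supported in $Q$. So (6) follows from the decay of $\Psi$ and from Bessel's inequality, which holds because the wedges have bounded overlap.

The boundary terms form $b^e_\lambda$. There are two, each of the form
$$2^j\int_\Gamma a\,(\partial_1^2\Theta)(y)\,ds,\qquad |a|\le h_j,\quad|a|+|a'|\lesssim1.$$
Here $s$ is arclength, and $(a,\Theta)$ is $(-(e_z)_1f_1,\ \partial_1\Psi)$ or $(4^{-j}(e_z)_1\partial_1f_1,\ \Psi)$.

Split $\Theta=\sum_{m\in\mathbb Z^2}\Theta_m$, with $\Theta_m$ supported in $m+[-1,1]^2$ and $\|\Theta_m\|_{C^2}\lesssim(1+|m|)^{-21}$. The corresponding parallelogram $P$ in the $x$-plane has diameter $O(2^{-j})$. On $\Gamma\cap P$ we have $R_\lambda\sim1+|m|$, and $\ell_\lambda$ is comparable to a single number $\ell\lesssim2^j$. It therefore suffices to bound the contribution of $\Theta_m$ by a constant times
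$$\|\Theta_m\|_{C^2}\min\Big\{\ell^{-3},\ \ell^{-1}\max_{\Gamma\cap P}h_j\Big\}.$$
For bounded $\ell$ this follows from the length bound $O(2^{-j})$ for $\Gamma\cap P$.

For large $\ell$, on the $O(1)$ short arcs covering $\Gamma\cap P$ we have
$$|y_1'|\sim2^j\ell,\qquad|y_1''|\lesssim4^j,\qquad|y_2'|+|y_2''|\lesssim2^j.$$
So $\Gamma\cap P$ has length $O(2^{-j}/\ell)$, which gives the second bound. For the first, put $\theta=y_2'/y_1'=O(1/\ell)$ and $D=(y_1')^{-1}\,d/ds$. Along $\Gamma$,
$$\partial_1^2\Theta_m=D(\partial_1\Theta_m)-\theta D(\partial_2\Theta_m)+\theta^2\partial_2^2\Theta_m .$$
Integrate the first two terms by parts. The factors $(a/y_1')'$, $(a\theta/y_1')'$ and $a\theta^2$ are all $O(\ell^{-2})$. With the length bound this gives $\ell^{-3}$. ∎

**Lemma 6.** *Let $\phi(t)\le t^{-3}$ be nonnegative and nonincreasing, and put $S=\sum_{t=1,2,4,\dots}t\phi(t)$. If $E=\sum_{\Lambda_j}\delta_\lambda\psi_\lambda$ with $|\delta_\lambda|\lesssim\phi(\rho(\lambda))$, then*
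$$\|E\|_\infty\lesssim S,\qquad\|E\|_2\lesssim2^{-j}S,\qquad\|E\|_1\lesssim2^{-5j/4}S+2^{-5j}.$$

*Proof.* The first two bounds follow from (4) and (5) by grouping the indices with $t\le\rho(\lambda)<2t$.

Since $\|\psi_\lambda\|_1\lesssim8^{-j}$, the indices with $\rho(\lambda)>8^j$ contribute $O(2^{-5j})$ in $L_1$. The other $O(2^{7j})$ indices have centres within $O(2^{-j/2})$ of $\Gamma$. Outside a $C2^{-j/2}$-neighbourhood of $\Gamma$, their sum has $L_1$ norm $O(2^{-Nj})$. Inside, apply Cauchy–Schwarz and the $L_2$ bound. ∎

The next lemma says that an edge cannot hide from the coefficients of a given scale. Lower bounds for the continuous shearlet transform of indicator functions are known [9]. We need a version for the discrete frame that is uniform over vanishing jumps.

**Lemma 7.** *There is $c_0\in(0,1)$ with the following property. Let $z\in\Gamma$, $4^{-j}\le r\le c_02^{-j}$ and $m=(2^jr)^{-1}$. Then*
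$$h_j(z)\lesssim r^2+m\sup\{|b_\mu|R_\mu(z)^{-N}:\ \mu\in\Lambda_j,\ \ell_\mu(z)\le Cm\}.$$

*Proof.* Let $\tau$ be the unit tangent at $z$, and write $x=z+4^{-j}y_1e_z+ry_2\tau$. Then $|x-z|\le r|y|$ and
$$f_1=a_0+a_1y_1+a_2y_2+O(r^2|y|^2),\qquad h_j(z)\le|a|:=|a_0|+|a_1|+|a_2|.$$

Let $\Omega$ be the disc of radius $0.01$ about $(0.225,0)$. The Fourier transforms of $1,y_1,y_2$ restricted to $\{y_1>0\}$ agree on $\Omega$ with nonzero multiples of $\eta_1^{-1}\delta(\eta_2)$, $\eta_1^{-2}\delta(\eta_2)$ and $\eta_1^{-1}\delta'(\eta_2)$. These are linearly independent. So there are fixed Schwartz functions $\Phi_0,\Phi_1,\Phi_2$ with spectrum in $\Omega$ that are biorthogonal to $1,y_1,y_2$ on the half-plane. Over the whole plane they annihilate polynomials.

By the disc condition, $B$ differs from the half-plane only where $|y_1|\lesssim4^jr^2|y|^2\le c_0^2|y|^2$. The integral of $(1+|y|)|\Phi_i|$ over this set is $O(c_0^2)$. Therefore
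$$\int f\,\Phi_i\,dy=a_i+O(r^2)+O(c_0^2|a|).$$
For small $c_0$ we get $|a|\lesssim r^2+\max_i|\int f\Phi_i\,dy|$.

Now insert $f=\sum b_\mu\psi_\mu$. As a function of $x$, $\Phi_i$ has spectrum in the annulus of (F2), within an angle $O(m2^{-j})$ of $e_z$. So only indices $\mu\in\Lambda_j$ with $\ell_\mu(z)\lesssim m$ contribute. For these, (2) gives $|M_\mu(x-z)|\lesssim|y|$, and hence $|\int\psi_\mu\Phi_i\,dy|\lesssim R_\mu(z)^{-N-3}$. The sum of $R_\mu(z)^{-3}$ over these indices is $O(m)$. ∎

### 3.2 The Growth Procedure

Let $n=2^J$ with $J=4j_0$. We may assume that $n$ is large. Assign to the scales the budgets $n_j=n$ for $j\le j_0$ and
$$n_j=n\max\Big\{2^{j_0-j},\ \frac1J,\ \frac9{(3+J-j)^2}\Big\},\qquad j_0\le j\le J.$$
Put $L_j=(2^{-j}n_j)^{1/2}$ for $j_0\le j\le J$, and $L_j=1$ for $j>J$. For $j\ge j_0$ and each fixed $0<\gamma<1$,
$$\sum_{i=j_0}^Jn_i\lesssim n,\qquad1\le L_{j+1}\le L_j\le2L_{j+1},\qquad L_j\le2^{3j/2},\qquad L_j^{-2}\lesssim2^{\gamma(j-J)}. \tag{8}$$

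**Definition 8.** We read the coefficients on sets $\mathcal I_j\subset\Lambda_j$, $-1\le j\le J$. Each $\langle f,\sigma_\lambda\rangle$ is rounded towards zero to $q_\lambda n_j^{-3/2}$, with $q_\lambda\in\mathbb Z$.

1. For $j\le j_0$, let $\mathcal I_j=\{\lambda\in\Lambda_j:|x_\lambda|\le D_j\}$, where $D_j=4\cdot2^{(j_0-j)/2}$.
2. For $j_0\le j<J$, call $\mu\in\mathcal I_j$ *active* if $|q_\mu|\ge L_j^{1/2}$, and let
$$\mathcal I_{j+1}=\bigcup_{\mu\in\mathcal I_j\text{ active}}\mathcal B_{j+1}(x_\mu,e_\mu,L_j).$$

The output is $\mathcal S_nf=\sum_j\sum_{\lambda\in\mathcal I_j}q_\lambda n_j^{-3/2}\sigma_\lambda$.

Before an index is selected, its missing ancestors are selected too, and their values are ignored. This makes the rule a growth procedure.

For $j\ge j_0$ the quantization step for $b_\lambda$ is $L_j^{-3}$. So an active index has $|b_\mu|\ge L_j^{-5/2}$, and every $\mu\in\mathcal I_j$ with $|b_\mu|\ge2L_j^{-5/2}$ is active.

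**Lemma 9.** *We have $|\mathcal I_j|\lesssim n8^{j-j_0}$ for $j\le j_0$, and $|\mathcal I_j|\lesssim n_j$ for $j>j_0$. The procedure selects $O(n)$ nodes in total.*

*Proof.* For $j\le j_0$ we have $|\mathcal I_j|\lesssim16^jD_j^2\sim n8^{j-j_0}$. The ancestors at scale $i$ of all these sets have centres in a disc of radius $O(D_i)$, so they obey the same bound.

Let $\mu$ be active at scale $j$, and put $L=L_j$. By (8), $|b_\mu|\ge2^{-15j/4}$, which for large $n$ is more than twice the bound (6) for $|b^s_\mu|$. By (7) there is $z\in\Gamma$ with $\rho_\mu(z)\lesssim L^{5/6}$. For $\lambda\in\mathcal B_{j+1}(x_\mu,e_\mu,L)$ it follows that $\ell_\lambda(z)\lesssim L$, that $2^j|x_\lambda-z|\lesssim L^{1/6}$, and that
$$4^j|e_z\cdot(x_\lambda-z)|\lesssim L+R_\mu(z)+\ell_\mu(z)L^{1/6}\lesssim L.$$
Hence $\mathcal I_{j+1}\subset\mathcal U_{j+1}(CL_j)$. Apply Lemma 4 and (8). ∎

Fix a small constant $c>0$ and then a large constant $A$. Call $z\in\Gamma$ *strong at scale $j\ge j_0$* if
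$$h_j(z)>AL_j^{-19/9}.$$
Both $h_j$ and $L_j$ are nonincreasing in $j$. So a point that is strong at scale $j$ is strong at all scales between $j_0$ and $j$. Since $h_j\le2$, the existence of a strong point forces $L_j$ to be as large as we wish, by the choice of $A$.

**Lemma 10.** *If $z$ is strong at scale $j$, where $j_0\le j<J$, then $\mathcal I_{j+1}$ contains every $\lambda\in\Lambda_{j+1}$ with $\rho_\lambda(z)\le cL_j$.*

*Proof.* We use induction on $j$. Put $L=L_j$ and
$$r=c_0\min\{2^{-j},L^{-19/18}\}.$$
Because $L\le2^{3j/2}$, we have $r\ge4^{-j}$ for large $n$, and $m=(2^jr)^{-1}\lesssim L^{7/18}$.

Apply Lemma 7 with $N=45$, and note that $\frac{19}9+\frac7{18}=\frac52$. For large $A$ we obtain $\mu\in\Lambda_j$ with
$$\ell_\mu(z)\lesssim L^{7/18},\qquad|b_\mu|R_\mu(z)^{-45}\ge2L^{-5/2}.$$
Since $|b_\mu|\lesssim1$, this implies $R_\mu(z)\lesssim L^{1/18}$. Thus $\rho_\mu(z)\lesssim L^{13/18}$.

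If $j=j_0$, then $|x_\mu-z|\lesssim2^{-j/2}$, so $\mu\in\mathcal I_j$. If $j>j_0$, then $\rho_\mu(z)\le cL_{j-1}$ for large $A$, and $\mu\in\mathcal I_j$ by induction. In both cases $\mu$ is active.

Now let $\lambda\in\Lambda_{j+1}$ satisfy $\rho_\lambda(z)\le cL$. Evaluating $\ell$ and $R$ at $z$, we find
$$2^j\angle(e_\lambda,e_\mu)\lesssim cL+L^{7/18},\qquad2^j|x_\lambda-x_\mu|\lesssim(cL)^{1/6}+L^{1/18},$$
$$4^j|e_\mu\cdot(x_\lambda-x_\mu)|\lesssim R_\mu+(\ell_\lambda+\ell_\mu)R_\lambda\lesssim cL+L^{5/9}.$$
For $c$ small and $A$ large, these inequalities place $\lambda$ in $\mathcal B_{j+1}(x_\mu,e_\mu,L)$. ∎

The constants in this induction do not accumulate, because the witness $\mu$ is obtained afresh from $f$ at every scale.

**Lemma 11.** *There is a decomposition*
$$f-\mathcal S_nf=V+\sum_{j>j_0}E_j,\qquad E_j=E_j'+E_j'',$$
*in which $E_j'$ and $E_j''$ are shearlet sums of scale $j$, and*

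1. $\|V\|_1+\|V\|_2\lesssim n^{-1}$ *and* $\|V\|_\infty\lesssim n^{-3/4}$;
2. $\|E_j\|_\infty\lesssim L_j^{-2}$, $\ \|E_j\|_2\lesssim2^{-j}L_j^{-2}$ *and* $\|E_j\|_1\lesssim2^{-5j/4}L_j^{-2}+2^{-5j}$;
3. *the coefficients of $E_j'$ with respect to the $\psi_\lambda$ are $O(L_j^{-3})$, and* $\|E_j''\|_\infty\lesssim L_j^{-21/10}$.

*Proof.* Write $f-\mathcal S_nf=\sum\delta_\lambda\psi_\lambda$, where $\delta_\lambda$ is the rounding error of $b_\lambda$ on $\mathcal I_j$ and equals $b_\lambda$ elsewhere.

*Coarse scales.* Let $j\le j_0$. Outside $\mathcal I_j$ we have $2^j|x_\lambda|\gtrsim n^{1/8}$. By (3), the sum of all these $|\delta_\lambda|$ is $O(n^{-3})$.

By (4) and Lemma 9, the rounding errors on $\mathcal I_j$ give a function with $L_2$ norm $O(n^{-1}8^{(j-j_0)/2})$ and $L_\infty$ norm $O(2^{5j/2}n^{-3/2})$. Its $L_1$ norm outside $\{|x|\le2D_j\}$ is $O(n^{-3})$. Inside, Cauchy–Schwarz gives $O(n^{-1}2^{j-j_0})$. Summed over $j\le j_0$, these terms satisfy the bounds in 1.

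*Fine scales.* Let $j>j_0$, $L=L_j$ and $\rho=\rho(\lambda)$. We claim that
$$|\delta_\lambda|\lesssim|b^s_\lambda|+\min\{\rho^{-3},L^{-3}\}+\min\{\rho^{-3},L^{-19/9}\rho^{-1}\}. \tag{9}$$
For $j>J$ this follows from (7). For $\lambda\in\mathcal I_j$ it follows from $|\delta_\lambda|\le\min\{|b_\lambda|,L^{-3}\}$.

In the remaining case, consider a point $z$ in the supremum (7). If $z$ is strong at scale $j-1$, then Lemma 10 gives $\rho_\lambda(z)>cL$, and its term is bounded by a constant times the first minimum in (9). Otherwise $h_j(z)\le AL^{-19/9}$, and its term is bounded by a constant times the second. This proves (9).

Split $\delta_\lambda$ in proportion to the three terms of (9). By (4) and (6), the first part gives a function with $L_\infty$ norm $O(8^{-j})$ and $L_2$ norm $O(16^{-j})$. Its $L_1$ norm is also $O(16^{-j})$, by Cauchy–Schwarz on $\{|x|\le4\}$ and the decay in (6) elsewhere. We put these functions into $V$, together with the coarse terms. Since $16^{j_0}=n$, statement 1 follows.

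The other two parts define $E_j'$ and $E_j''$. Lemma 6 applies to them with $S\lesssim L^{-2}$ and $S\lesssim L^{-19/9}\log(2L)\lesssim L^{-21/10}$ respectively. ∎

*Proof of Theorem 3.* By Lemma 9 and monotonicity in $n$, the upper bounds follow from bounds for $f-\mathcal S_nf$. Interpolation gives $\|V\|_p\lesssim n^{-\min(1,2/p)}$, so it remains to treat $\sum E_j$.

For $p>2$ we have $\|E_j\|_p\lesssim4^{-j/p}L_j^{-2}$. Use (8) with $2/p<\gamma<1$ for $j\le J$, and $L_j=1$ for $j>J$. The sum is $O(n^{-2/p})$.

For $p=2$ we have $\|E_j\|_2\lesssim1/n_j\le J/n$ for $j\le J$, and $\|E_j\|_2\lesssim2^{-j}$ for $j>J$. The spectra have bounded overlap, so $\|\sum E_j\|_2\lesssim J^{3/2}/n$.

For $p<2$ we have $\|E_j\|_2\lesssim J/n$ and $\|E_j\|_1\lesssim2^{-j/4}J/n$ for all $j>j_0$. Hence $\|E_j\|_p\lesssim2^{-\kappa j}J/n$ with $\kappa=(2/p-1)/4>0$. The sum over $j>J/4$ is $O(1/n)$.

We turn to the lower bounds. Run any procedure on $f=0$, and let $\mathcal T$ be the tree it selects. Choose $2n$ bumps $\beta_i$ in $Q$ with disjoint supports, of width $\sim n^{-1/2}$, height $\sim1/n$ and $C^2$ norm small. Consider the polytope of all $a\in[-1,1]^{2n}$ for which $f_a=\sum a_i\beta_i$ has zero coefficients on $\mathcal T$. An extreme point has at least $n$ coordinates equal to $\pm1$, so $\|f_a\|_p\gtrsim1/n$. The procedure has the same output for $f_a$ and $-f_a$. Thus $g_n(\mathcal F)_p\gtrsim1/n$, whatever form the output takes.

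For $p>2$, let $f\in\mathcal F$ be a fixed nonzero multiple of the indicator of a disc, and let $g$ be any sum of $n$ frame elements. Choose $j$ with $2^j\sim C_1n$, where $C_1$ is large. Lemma 7 with $r=c_02^{-j}$ gives, for each $z\in\Gamma$, an index $\mu\in\Lambda_j$ with $\ell_\mu(z)\lesssim1$ and $|b_\mu|\gtrsim1$. These indices occupy $\gtrsim2^j$ different wedges.

The spectrum of each frame element meets $O(1)$ wedges of scale $j$. So we can choose $\sim2^j$ of these indices with $\psi_\mu\perp g$. For $\Phi=\sum\operatorname{sgn}(b_\mu)\psi_\mu$ we have
$$\langle f-g,\Phi\rangle\gtrsim4^{-j},\qquad\|\Phi\|_1\lesssim4^{-j},\qquad\|\Phi\|_2\lesssim2^{-j}.$$
Hence $\|\Phi\|_{p'}\lesssim4^{-j/p'}$, and $\|f-g\|_p\gtrsim4^{-j/p}\sim n^{-2/p}$. ∎

### 3.3 Fixed Index Sets

One might hope to choose the indices in advance and leave the work to a nonlinear reconstruction. This loses a power of $n$.

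**Proposition 12.** *Fix $\varepsilon,K>0$. For all large $n$ and every $\mathcal I\subset\Lambda$ with $|\mathcal I|\le n$, there are $f,g\in\mathcal F$ such that*
$$|\langle f-g,\sigma_\lambda\rangle|\le n^{-K}\quad(\lambda\in\mathcal I),\qquad\|f-g\|_2\gtrsim n^{-2/3-\varepsilon}.$$
*The constant depends on $\varepsilon$ and $K$.*

*Proof.* By averaging, there is $t\in[0.6,0.7]$ such that at most $k=O(n^{2/3})$ of the indices in $\mathcal I$ have centres within $n^{-1/3}$ of the line $x_2=t$. Take a vertical translate of a fixed smooth convex domain whose top contains $[0.4,0.6]\times\{t\}$. Let $f_0=0$, and let $f_1$ be a small positive constant near this domain.

Divide the segment into $m=\lceil n^{2/3+\varepsilon}\rceil$ equal intervals, and each interval into $2^s$ equal parts, where $s$ is a large fixed integer. Let $a\in[-1,1]^m$. On part number $v=0,\dots,2^s-1$ of interval $i$, displace the boundary by $\pm a_i$ times a fixed bump, rescaled to that part and to height $c_sm^{-2}$. The sign is given by the parity of the binary digit sum of $v$. For small $c_s$ this defines $F_a\in\mathcal F$. The function $G_a=F_a-F_{-a}$ is odd and continuous in $a$.

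On each interval, $G_a$ is a product of $s$ horizontal difference operators, with steps $O(1/m)$, applied to a single piece. Therefore
$$|\langle G_a,\sigma_\lambda\rangle|\lesssim2^{3j/2}(4^j/m)^s.$$
For large $s$ this is at most $n^{-K}$ whenever $4^j\le n^{2/3+\varepsilon/2}$.

Suppose instead that $4^j>n^{2/3+\varepsilon/2}$ and that $x_\lambda$ is farther than $n^{-1/3}$ from the line. Then $R_\lambda\gtrsim2^jn^{-1/3}\ge2^{\varepsilon'j}$ on the support of $G_a$, for some $\varepsilon'>0$. Rapid decay again gives the bound $n^{-K}$.

At most $k$ indices remain, and we treat them by the device of Hobby and Rice [10]. For $w$ in the unit sphere of $\mathbb R^{k+1}$, divide $[0,m]$ into consecutive intervals of lengths $mw_0^2,\dots,mw_k^2$, carrying the signs of $w_0,\dots,w_k$. Let $a_i(w)$ be the integral of this sign function over $[i-1,i]$. The map $a(w)$ is odd and continuous, and at least $m-k$ of its coordinates equal $\pm1$.

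By the Borsuk–Ulam theorem, the remaining coefficients of $G_{a(w)}$ vanish for some $w$. Finally, $\|G_{a(w)}\|_2^2\gtrsim(m-k)m^{-3}\gtrsim m^{-2}$. ∎

## 4 Applications in Image Coding

The encoder lists the integers $q_\lambda$ of Definition 8, scale by scale and in a fixed order within each scale. It uses a prefix code of length $O(\log(2+|q|))$ for the integer $q$. Nothing else is sent. The decoder knows $\mathcal I_j$ for $j\le j_0$, and it computes $\mathcal I_{j+1}$ from the integers received at scale $j$. In particular, compact support of the shearlets is not needed.

**Theorem 13.** *Assume (F1) and (F2). The bitstream of every $f\in\mathcal F$ has length $O(n)$. If $f,g\in\mathcal F$ have the same bitstream, then*
$$\|f-g\|_p\lesssim n^{-\min(1,2/p)}\qquad\text{for every }1\le p<\infty,$$
*including $p=2$.*

*Proof.* *Length.* By (5) and (7), at most $O(u^{-2/3})$ indices of scale $j\ge0$ satisfy $2^{-3j/2}|b^e_\lambda|>u$. Together with (6), this gives for every $\Delta>0$
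$$\sum_{\lambda\in\mathcal I_j}\log\Big(2+\frac{|\langle f,\sigma_\lambda\rangle|}\Delta\Big)\lesssim|\mathcal I_j|+(16^j\Delta)^{-2}+\Delta^{-2/3}.$$
For $j>j_0$, take $\Delta=n_j^{-3/2}$. The right side is $O(n_j+n16^{2(j_0-j)})$.

For $0\le j\le j_0$, take $\Delta=64^{j_0-j}n^{-3/2}$. The right side is $O(n8^{j-j_0})$, and passing to the true step $n^{-3/2}$ costs $O(j_0-j)$ further bits per index. The roots need $O(n^{1/4}\log n)$ bits. The total is $O(n)$.

*Distortion.* We have $\mathcal S_nf=\mathcal S_ng$, so the case $p\ne2$ follows from the proof of Theorem 3. Let $p=2$ and $u=f-g$. Subtracting the two decompositions of Lemma 11 gives
$$u=V+\sum_{j>j_0}(E_j'+E_j''),$$
with the same bounds 1–3. By (8), for all $j>j_0$,
$$\text{the coefficients of }E_j'\text{ are }O\big(2^{\frac54(j-J)}\big),\qquad\|E_j''\|_\infty\lesssim2^{\frac{26}{25}(j-J)}. \tag{10}$$

Let $\omega(x)$ be the distance from $x$ to the union of the two edge curves. On any convex set avoiding these curves, $u$ coincides with a function of $C^2$ norm at most $4$. We use this to recover $u(x)$ from local averages, in three regions.

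*(a) The region $\omega<4^{-J}$.* It has area $O(n^{-2})$, and $u$ is bounded. So it contributes $O(n^{-2})$ to $\|u\|_2^2$.

*(b) The region $\omega\ge4^{-j_0}$.* Let $K$ be a standard even mollifier of radius $4^{-j_0}=n^{-1/2}$. In this region $u=u*K+O(1/n)$. Since $\|E_j\|_2\lesssim2^{j-j_0}/n$ and $E_j$ has spectrum in $|\xi|\sim4^j$,
$$\|u*K\|_2\lesssim\frac1n+\sum_{j>j_0}16^{j_0-j}\,\frac{2^{j-j_0}}n\lesssim\frac1n .$$
As $u$ is supported in $Q$, this region also contributes $O(n^{-2})$.

*(c) The regions $4^{-i}\le\omega<4^{1-i}$, where $j_0<i\le J$.* We show that here
$$|u(x)|\lesssim n^{-3/4}+2^{\frac{26}{25}(i-J)}. \tag{11}$$

By the disc condition, for each of the two curves there is an open disc of radius $1/\nu$ that misses the curve and contains the open disc of radius $4^{-i}$ about $x$. Let $a_1,a_2$ be their centres. Choose a unit vector $\tau$ with $\tau\cdot(a_k-x)\ge0$ for $k=1,2$. For $s\ge0$,
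$$|x+s\tau-a_k|^2\le(1/\nu-4^{-i})^2+s^2.$$
Hence, for a small constant $c_1$, both discs contain the rectangle
$$\{x+s\tau+t\tau^\perp:\ 0\le s\le r,\ |t|\le c_14^{-i}\},\qquad r=c_1\min\{2^{-i},n^{-3/8}\}\ge c_14^{-i}.$$

Fix $K_0\in C_c^\infty((0,1)\times(-1,1))$ with integral $1$ and vanishing first moments. Let $K$ be its rescaling to this rectangle, normalized to have integral $1$. Taylor's formula gives
$$u(x)=\langle u,K\rangle+O(r^2)=\langle u,K\rangle+O(n^{-3/4}).$$

We have $|\langle V,K\rangle|\lesssim n^{-3/4}$. Put $w_j=\min\{1,16^{i-j}\}$. The spectrum of $E_j''$ lies in $|\xi|\sim4^j$, and the second derivatives of $K$ have $L_1$ norm $O(16^i)$. So $|\langle E_j'',K\rangle|\lesssim w_j\|E_j''\|_\infty$.

For $E_j'$ we use the length of the rectangle as well. Fix $(l,d)$ and put $v=2^j|e_\lambda\cdot\tau|$. By (F1), $\psi_\lambda$ is $16^{-j}\partial_{1+d}^2$ of a function of the same type. If $v$ exceeds a large constant, then $|\xi\cdot\tau|\sim2^jv$ on the spectrum of $\psi_\lambda$, and we can also extract $(2^jv)^{-2}\partial_\tau^2$.

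Move these derivatives to $K$, where each $\partial_\tau$ costs $1/r$. Summing over the translations gives
$$\sum_k|\langle\psi_\lambda,K\rangle|\lesssim w_j\min\{1,(2^jrv)^{-2}\}$$
for large $v$, and $O(w_j)$ for the $O(1)$ other directions. There are $O(1)$ directions for each unit interval of $v$. Therefore
$$\sum_{\lambda\in\Lambda_j}|\langle\psi_\lambda,K\rangle|\lesssim w_j\,(1+2^{-j}/r).$$

Insert (10) and sum over $j$. The sums are geometric on both sides of $j=i$, so
$$|u(x)|\lesssim n^{-3/4}+(1+2^{-i}/r)\,2^{\frac54(i-J)}+2^{\frac{26}{25}(i-J)}.$$
If $i\ge3J/8$, then $2^{-i}/r\lesssim1$. Otherwise the middle term is $O(2^{i/4}n^{-7/8})$, which is $O(n^{-3/4})$. This proves (11).

The $i$-th region has area $O(4^{-i})$. The regions (c) therefore contribute at most a constant times
$$\sum_{j_0<i\le J}4^{-i}\Big(n^{-3/2}+4^{\frac{26}{25}(i-J)}\Big)\lesssim n^{-2}.$$
Adding (a), (b) and (c) gives $\|u\|_2\lesssim1/n$. ∎

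**Corollary 14.** *For every $1\le p<\infty$, the encoder above admits a decoder whose worst $L_p$ distortion on $\mathcal F$ is $O(M^{-\min(1,2/p)})$, where $M\sim n$ is the bit budget. No encoder–decoder pair achieves a better order. For $p\ne2$ the decoder can return $\mathcal S_nf$. For $p=2$ it returns any cartoon with the received bitstream.*

*Proof.* The upper bounds were proved in Theorems 3 and 13. The lower bounds are the classical ones. Switch on or off $m$ interior bumps of width $\sim m^{-1/2}$ and height $\sim1/m$, or $m$ boundary bumps of width $\sim1/m$ and height $\sim m^{-2}$. By the Varshamov–Gilbert bound, $\mathcal F$ contains $2^{c'm}$ functions with mutual $L_p$ distances $\gtrsim1/m$, and equally many with distances $\gtrsim m^{-2/p}$. Take $m$ to be a large multiple of $M$. ∎

Thus one shearlet bitstream attains the order $\epsilon^{-\max(1,p/2)}$ of the Kolmogorov $\epsilon$-entropy of $\mathcal F$ in all these norms at once. Concatenating the streams for $n=16,16^2,\dots$ makes the code progressive at the cost of a constant factor. We have no efficient algorithm for the consistent decoder used when $p=2$.
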